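# Minimal Sensor Placement for State and Unknown Input Observability with Tunable Weights: Sharp Bounds and ∃ℝ-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** With known inputs, no choice of weights makes a structured linear system observable with fewer dedicated sensors than generic weights require. This paper determines how far that principle fails for state and unknown input observability (SIO). With $q$ unknown inputs and no feedthrough, tuning the weights saves at most $q$ sensors and at most half of the generic number, and both bounds are attained. We prove that deciding whether one sensor suffices for some choice of weights is complete for the existential theory of the reals. This holds with one dedicated input and a self-loop at every state, the case in which Cheng et al. find the generic optimum in polynomial time. As in their model, weights may be zero. For dedicated inputs, their interval of length $q$ also contains the tuned optimum, and distinguishing its two endpoints is $\exists\mathbb R$-hard. Without the self-loop requirement, the one-sensor problem remains hard when all weights must be nonzero. Finally, every real algebraic set defined over the integers arises, up to free nonzero parameters, as the set of weights that make some single-input series-parallel network SIO with one sensor.

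## I. INTRODUCTION

Structured system theory rests on a fact going back to Lin [1]: if one system with a given zero pattern is observable, then almost all are. The least number of dedicated sensors for structural observability, which is computable in polynomial time [2], therefore has two meanings. It is the number that typical weights need, and it is the best that any weights can achieve.

In the presence of unknown inputs, the corresponding property is state and input observability (SIO). Graph conditions are known for SIO to hold for almost all weights [3], [4], which is called generic SIO (GSIO), and for all nonzero weights [5]. Cheng et al. [6] studied the least number of dedicated sensors for GSIO. They proved that computing it is NP-hard. For $q$ dedicated inputs, they confined it to an efficiently computable interval of length $q$. They also computed it in polynomial time when there is one dedicated input and every state has a self-loop.

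Lin's original definition asks only for *some* suitable weights. Reed et al. [7] use this definition for SIO, but their inputs obey an autonomous linear model, which leads to observability of an augmented state. For arbitrary inputs, "some" and "almost all" differ for a classical reason: cancellations can move invariant zeros to infinity. Thus the optimum of [6] is not a lower bound for a designer who can choose the weights. To our knowledge, neither the size of the possible improvement nor the complexity of finding it has been determined. Our contributions are the following.

- We prove that sensor placement with tunable weights, zero allowed, is $\exists\mathbb R$-complete, even for one sensor in the polynomially solvable case of [6] (Theorem 1).
- We show that tuning saves at most $q$ sensors and at most a factor of two, and that both bounds are sharp (Theorem 2). For dedicated inputs, the interval of [6] contains the tuned optimum, and no shorter interval for that optimum can be computed in polynomial time unless $\mathrm P=\mathrm{NP}$ (Corollary 1).
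- Dropping the self-loop requirement, we prove a universality theorem for single-input series-parallel networks (Theorem 3). It yields networks in which saving one sensor requires weights of doubly exponential range. Variants give hardness for nonzero weights and for strong detectability.

The nearest results on non-generic systems take numerical data as input. Olshevsky [8] proved hardness of actuator selection for a given matrix. Du and Li [9] reduce the realization of a given system with a prescribed pattern to polynomial equations. Liu [10] encodes real equations in a given transfer function to prove hardness of minimal positive realization. Here the only datum is a digraph, so every constant and every nonvanishing condition must be forced by its edges. Our encoding of arithmetic by points and lines follows the von Staudt constructions used by Mnëv [11] and Shor [12]. We separate equations by degree as in Kronecker substitution.

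Section II states the problem, and Section III collects standard tools. Section IV contains the results and their proofs. Section V gives a small example, and Section VI concludes.

## II. PROBLEM FORMULATION

Consider the system

$$\dot x=\tilde Ax+\tilde Bu,\qquad y=C_Sx,$$

with state $x\in\mathbb R^n$ and unknown input $u\in\mathbb R^q$, where $q\ge1$. Here $S$ is the set of states carrying a dedicated sensor, and $C_S$ consists of the corresponding rows of the identity. The system is SIO if $y\equiv0$ implies $x\equiv0$ and $u\equiv0$.

**Lemma 1** ([6, Lemma 1]; see also [13]). The system is SIO if and only if

$$R(s)=\begin{bmatrix}\tilde A-sI&\tilde B\\ C_S&0\end{bmatrix}$$

has rank $n+q$ for every $s\in\mathbb C$.

A structured system $(A,B)$ marks each entry as zero or free. A *realization* assigns a real *weight* to each free entry. As in [6], weights may be zero unless stated otherwise, and $B$ has generic rank $q$. We compare two quantities:

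$$g(A,B)=\min\{|S|:\text{almost all realizations are SIO with }S\},$$

$$r(A,B)=\min\{|S|:\text{some realization is SIO with }S\}.$$

Computing $g$ is Problem $\mathcal P$ of [6]. We study its counterpart for $r$.

**Problem $\mathcal P_\exists$.** Given $(A,B)$ and an integer $m$, decide whether $r(A,B)\le m$.

## III. PRELIMINARIES

The digraph of $(A,B)$ has an edge $x_j\to x_i$ for each free entry $A_{ij}$ and an edge $u_j\to x_i$ for each free entry $B_{ij}$. It is *self-damped* if every state has a self-loop. The inputs are *dedicated* if each drives exactly one state and no two drive the same state.

A *sink* is a state with no outgoing edge other than a possible self-loop. Every sink must be measured, since otherwise its column of $R(s)$ vanishes when $s$ equals its diagonal entry. Both $g$ and $r$ are additive over disjoint unions, because $R(s)$ is then block diagonal after permutation.

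For one input $u$ and one sensor at a state $b$, cofactor expansion gives

$$\pm\det R(s)=\sum_\pi w(\pi)\det(sI-\tilde A_\pi).\tag{1}$$

The sum runs over paths $\pi$ from $u$ to $b$. Here $w(\pi)$ is the product of the weights on $\pi$, and $\tilde A_\pi$ is the principal submatrix on the states outside $\pi$. The *relative degree* of a nonzero rational function is the degree of its denominator minus that of its numerator.

For dedicated inputs, the auxiliary system $\hat A$ of [6] is obtained by deleting all edges from states into driven states and then treating the inputs as states. Let $H(\hat A)$ be the least number of dedicated sensors making $\hat A$ structurally observable. It is computable in polynomial time, and [6, Theorem 3] states that

$$H(\hat A)\le g(A,B)\le H(\hat A)+q.\tag{2}$$

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP, and real solvability of integer polynomial equations is complete for it [14]. By naming intermediate results, such equations can be rewritten in polynomial time as a system $\Sigma$ of $M$ equations

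$$z_k=z_iz_j+z_l\tag{3}$$

in $z_0,\dots,z_N$, with $z_0=0$ and $z_1=1$. Write $V(\Sigma)$ for its real solution set, and let $\mathbb R^*=\mathbb R\setminus\{0\}$.

We call two sets *isomorphic* if there are mutually inverse maps between them, given by rational functions over $\mathbb Q$ and defined everywhere on the sets. The rewriting above preserves the solution set up to isomorphism.

## IV. MAIN RESULTS

### A. Conditions for SIO with One Sensor

We first recall a standard criterion.

**Lemma 2.** A system with $d\times d$ state matrix $\Lambda$, input column $f$ and output row $c$ is SIO if and only if

$$c\Lambda^jf=0\quad(0\le j\le d-2),\qquad c\Lambda^{d-1}f\ne0.$$

In that case it is controllable and observable.

**Proof.** By Lemma 1, SIO means that $c\,\mathrm{adj}(sI-\Lambda)f$ is a nonzero constant. Equivalently, $c(sI-\Lambda)^{-1}f=\sum_jc\Lambda^jf\,s^{-j-1}$ has relative degree $d$. The product of the observability and controllability matrices is then anti-triangular with nonzero antidiagonal. ∎

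The next construction uses SIO to force a transfer function to vanish while chosen edges remain nonzero.

**Definition 1.** A *core* is a self-damped digraph on $k$ states, with two distinct states $a,b$ and two sets of states $T_{\rm in}\ni a$ and $T_{\rm out}\ni b$. Its *completion* has a dedicated input at $a$ and $k$ additional *delay lines*, each a directed path of $k$ states with self-loops. It also has edges

1. from every core state outside $T_{\rm out}$ to the first state of every delay line;
2. from the last state of every delay line to every core state outside $T_{\rm in}$;
3. from the last state of each delay line to the first state of the next.

The completion is self-damped, has $n=k+k^2$ states, and has $b$ as a sink. For a realization $\Lambda$ of the core, write $G_{yx}(s)=e_y^T(sI-\Lambda)^{-1}e_x$, where $e_x$ is a coordinate vector.

**Lemma 3.**

1. Suppose a realization of the completion is SIO with $S=\{b\}$. Then its core block satisfies $G_{ba}=0$. Each state of $T_{\rm in}\setminus\{a\}$ has a nonzero edge from another core state, and each state of $T_{\rm out}\setminus\{b\}$ has a nonzero edge to another core state.
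2. Suppose a realization $\Lambda$ of the core has real eigenvalues and $G_{ba}=0$. Suppose also that each of the families $(G_{xa})_{x\in T_{\rm in}}$ and $(G_{bx})_{x\in T_{\rm out}}$ is linearly independent over $\mathbb R$. Then $\Lambda$ extends to a realization of the completion that is SIO with $S=\{b\}$.

**Proof.** 1) A delay line can be entered only at its first state and left only at its last. Hence a walk from $a$ to $b$ with at most $k-1$ edges stays in the core. By Lemma 2, the input weight is nonzero and $e_b^T\Lambda^je_a=0$ for $j\le k-1$. The Cayley–Hamilton theorem gives $G_{ba}=0$.

The remaining claims follow from controllability and observability of the completion, because no delay line feeds $T_{\rm in}$ or is fed by $T_{\rm out}$.

2) Consider the $\Lambda$-invariant subspaces

$$W=\mathrm{span}\{\Lambda^je_a:j\ge0\},\qquad W'=\bigcap_{j\ge0}\ker(e_b^T\Lambda^j).$$

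Since $G_{ba}=0$, we have $0\ne W\subseteq W'\ne\mathbb R^k$. The two independence hypotheses say, respectively, that

- (i) the coordinate projection of $W$ to $\mathbb R^{T_{\rm in}}$ is onto;
- (ii) no nonzero vector of $W'$ is supported on $T_{\rm out}$.

Since the eigenvalues are real, there are invariant subspaces

$$0=V_0\subset V_1=W\subset\dots\subset V_\rho=W'\subset V_{\rho+1}=\mathbb R^k,$$

with $1\le\rho\le k$ and $\dim(V_l/V_{l-1})=1$ for $2\le l\le\rho$.

For $1\le l\le\rho+1$, choose a column $f_l\in V_l$ and a row $c_l$ vanishing on $V_{l-1}$ so that the system induced by $(\Lambda,f_l,c_l)$ on $V_l/V_{l-1}$ is SIO. This is immediate for the one-dimensional quotients. For $l=1$, take $f_1=e_a$. The vectors $\Lambda^je_a$ with $j<\dim W$ form a basis of $W$, so $c_1$ can be chosen to satisfy Lemma 2. Dually, we can take $c_{\rho+1}=e_b^T$ and choose $f_{\rho+1}$.

For $l\ge2$, property (i) lets us add a vector of $W\subseteq V_{l-1}$ to $f_l$ so that its entries on $T_{\rm in}$ vanish. For $l\le\rho$, property (ii) lets us make the entries of $c_l$ on $T_{\rm out}$ vanish without changing its restriction to $W'$. Neither change affects the induced systems.

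Join the delay lines into $\rho$ nonempty chains, with unit forward weights and zero self-loop weights. Feed $c_lx$ into the first state of chain $l$, and let its last state feed the core through $f_{l+1}$. Give the input edge weight one and all other new edges weight zero. This is a realization of the completion.

Take a kernel vector of its matrix $R(s)$ at any $s\in\mathbb C$, and complexify the subspaces. Let $x$ be its core part, $w_1$ its input entry, and $w_{l+1}$ its entry at the last state of chain $l$. Then

$$(sI-\Lambda)x=\sum_{l=1}^{\rho+1}f_lw_l,\qquad c_{\rho+1}x=0.$$

Suppose that $x\in V_l$, that $c_lx=0$, and that $w_j=0$ for all $j>l$. This holds for $l=\rho+1$. Reducing modulo $V_{l-1}$ and using SIO of the induced system gives $x\in V_{l-1}$ and $w_l=0$. If $l\ge2$, the equations of chain $l-1$, read backwards from $w_l=0$, show that all its entries vanish and that $c_{l-1}x=0$. By downward induction, the kernel vector is zero. ∎

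### B. Complexity Analysis

Both of our reductions start from the following auxiliary problem.

**Definition 2.** An *anchored incidence system* of size $\mu$ has unknown *points* $p_1,\dots,p_\mu$ and *lines* $\ell_1,\dots,\ell_\mu$ in $\mathbb R^3$, with coordinates indexed by $\nu\in\{0,1,2\}$. Each vector has a prescribed support and one *anchor* coordinate in that support. The anchor is denoted by $\kappa_i$ for $p_i$ and by $\kappa'_j$ for $\ell_j$. A set $\mathcal I$ of pairs is also given. In a *solution*, each vector vanishes outside its support and equals one at its anchor, and $\langle p_i,\ell_j\rangle=0$ for all $(i,j)\in\mathcal I$.

**Lemma 4.** From $\Sigma$ one can construct in polynomial time an anchored incidence system of size $O(N+M)$ whose solution set is isomorphic to $V(\Sigma)\times(\mathbb R^*)^2$. In every solution, each of the three coordinates is nonzero in some point and in some line.

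**Proof.** Let $\Gamma$ consist of the pairs $(0,i),(i,0),(1,i),(i,i)$ for $0\le i\le N$, together with $(j,k)$ and $(i,l)$ for each equation (3). Introduce the following vectors, with anchors in bold.

| Index | Point | Line |
|---|---|---|
| $(i,j)\in\Gamma$ | $(\mathbf 1,x_{ij},y_{ij})$ | $(-t_{ij},-m_{ij},\mathbf 1)$ |
| $0\le i\le N$ | $(0,\mathbf 1,m_i)$ | $(-x_i,\mathbf 1,0)$ |
| one extra index | $(w,\mathbf 1,0)$ | $(0,\mathbf 1,-w')$ |

Omit the displayed zeros and the entries $x_0,m_0,y_{00}$ from the supports. Impose the conditions below, each of which says that one point is orthogonal to one line:

- (a) $wx_1=1$ and $w'm_1=1$, and also $x_{ij}=x_i$ and $m_{ij}=m_i$ for $(i,j)\in\Gamma$;
- (b) $y_{ij}=m_{0j}x_{ij}+t_{0j}$ and $y_{0j}=m_{ij}x_{0j}+t_{ij}$ for $(i,j)\in\Gamma$;
- (c) $y_{ii}=m_{10}x_{ii}+t_{10}$ and $y_{1i}=m_{i0}x_{1i}+t_{i0}$ for $0\le i\le N$;
- (d) $y_{jk}=m_{il}x_{jk}+t_{il}$ for each equation (3).

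By (a), $x_1m_1\ne0$. Together with the anchors, this proves the last claim of the lemma.

Since $x_0=m_0=0$, (b) says that $y_{ij}$ and $t_{ij}$ have a common value $y_j$ independent of $i$. Moreover, $y_0=0$. Condition (c) then reads $y_i=m_1x_i=m_ix_1$. Setting $z_i=x_i/x_1$, we obtain

$$x_i=z_ix_1,\qquad m_i=z_im_1,\qquad y_i=z_ix_1m_1,$$

and (d) becomes (3). Conversely, these formulas give exactly one solution for each $z\in V(\Sigma)$ and each choice of $x_1,m_1\in\mathbb R^*$. ∎

**Theorem 1.** Problem $\mathcal P_\exists$ is $\exists\mathbb R$-complete. It remains so for $m=1$ and self-damped systems with one dedicated input.

**Proof.** *Membership.* Suppose $R(s)$ has full column rank everywhere. Its Kronecker form [15, Ch. XII] then contains only square blocks $I-sJ$ with $J$ nilpotent and blocks of size $(d+1)\times d$. Each block of the second kind contains, up to sign, a $d\times d$ submatrix of the first kind. Hence $R(s)$ has a polynomial left inverse of degree less than $n+q$, and we may take its coefficients to be real. Conversely, a polynomial left inverse implies full column rank.

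We therefore quantify over the weights, the coefficients of this inverse, and a diagonal output matrix with entries $c_i$ satisfying $c_i^2=c_i$ and $\sum_i c_i\le m$. The resulting formula has polynomial size.

*Construction.* Take the incidence system of Lemma 4. Build a core from the following parts, with a self-loop at every state.

1. There are two paths $a=a_1\to\dots\to a_{6\mu}$ and $b_{6\mu^2}\to\dots\to b_1=b$, and three hub states $h_0,h_1,h_2$.
2. Each point $p_i$ has two states $\sigma_i,\sigma'_i$, both fed by $a_{6i}$. There is an edge $\sigma_i\to h_{\kappa_i}$, and an edge $\sigma'_i\to h_\nu$ for every other $\nu$ in the support of $p_i$.
3. Each line $\ell_j$ has two states $\tau_j,\tau'_j$, both feeding $b_{6\mu j}$. There is an edge $h_{\kappa'_j}\to\tau_j$, and an edge $h_\nu\to\tau'_j$ for every other $\nu$ in the support of $\ell_j$.
4. Each pair $(i,j)\notin\mathcal I$ has a state $h_{ij}$ with edges $\sigma'_i\to h_{ij}\to\tau'_j$.

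Let $T_{\rm in}$ consist of the $a$-path and all the unprimed states $\sigma_i,\tau_j$. Let $T_{\rm out}$ consist of the $b$-path and all the unprimed states $\sigma_i,\tau_j$. Let $(A,B)$ be the completion, which has $O(\mu^4)$ states. We claim that $r(A,B)=1$ if and only if $V(\Sigma)\ne\emptyset$.

The core is acyclic apart from its self-loops. Grouping paths by where they leave the $a$-path and enter the $b$-path gives

$$G_{ba}=\sum_{i,j}G_{b,\,b_{6\mu j}}\;\Phi_{ij}\;G_{a_{6i},\,a}.\tag{4}$$

Here $\Phi_{ij}$ is the sum, over the four-edge paths $\pi$ from $a_{6i}$ to $b_{6\mu j}$, of $w(\pi)/\prod_x(s-\Lambda_{xx})$. The product runs over the three interior states of $\pi$. These states lie among

$$\sigma_i,\ \sigma'_i,\ h_0,\ h_1,\ h_2,\ h_{ij},\ \tau_j,\ \tau'_j.$$

Consequently, a nonzero $\Phi_{ij}$ has relative degree between $3$ and $8$, whatever the self-loop weights are.

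*From one sensor to a solution.* Suppose $r(A,B)=1$. The sensor must be at the sink $b$. By Lemma 3(1), $G_{ba}=0$, and all edges of the $a$-path and $b$-path are nonzero. So are the two non-loop edges at each $\sigma_i$ and each $\tau_j$.

If $\Phi_{ij}\ne0$, the corresponding term of (4) is therefore nonzero, and its relative degree lies in

$$[\,6(i+\mu j)+3,\ 6(i+\mu j)+8\,].$$

These intervals are pairwise disjoint. Nonzero rational functions of distinct relative degrees cannot sum to zero, so every $\Phi_{ij}$ vanishes.

Define $p_{i\nu}$ as the weight of the two-edge core path from $a_{6i}$ to $h_\nu$. Define $\ell_{j\nu}$ as the weight of the two-edge core path from $h_\nu$ to $b_{6\mu j}$. Missing paths have weight zero. For $(i,j)\in\mathcal I$, the coefficient of $s^{-3}$ in $\Phi_{ij}$ is $\langle p_i,\ell_j\rangle$, which must vanish. The anchor entries are nonzero, and dividing by them gives a solution of the incidence system. Hence $V(\Sigma)\ne\emptyset$.

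*From a solution to one sensor.* Take a solution of the incidence system. Give weight $p_{i\nu}$ to the edge from $\sigma_i$ or $\sigma'_i$ into $h_\nu$, and weight $\ell_{j\nu}$ to the edge from $h_\nu$ into $\tau_j$ or $\tau'_j$. Give $h_{ij}\to\tau'_j$ weight $-\langle p_i,\ell_j\rangle$, and give all other non-loop core edges weight one. Use the self-loop weight $\lambda_i$ at $\sigma_i,\sigma'_i$, the weight $\lambda'_j$ at $\tau_j,\tau'_j$, and zero elsewhere.

All paths contributing to $\Phi_{ij}$ now have the same denominator, and their weights sum to zero. Thus $G_{ba}=0$. The eigenvalues are real because the core is triangular.

To check independence, put

$$F_\nu(s)=\sum_i\frac{p_{i\nu}\,s^{-6i-1}}{s-\lambda_i},\qquad F'_\nu(s)=\sum_j\frac{\ell_{j\nu}\,s^{-6\mu j-1}}{s-\lambda'_j}.$$

By the last claim of Lemma 4, every $F_\nu(\lambda'_j)$ and every $F'_\nu(\lambda_i)$ is a nonzero rational function of the $2\mu$ self-loop parameters. Choose these parameters distinct and nonzero, so that none of these values vanishes. The transfer functions from $a$ to the states of $T_{\rm in}$ are

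$$G_{a_t,a}=s^{-t},\qquad G_{\sigma_i,a}=\frac{s^{-6i}}{s-\lambda_i},\qquad G_{\tau_j,a}=\frac{F_{\kappa'_j}(s)}{s-\lambda'_j}.$$

Only $G_{\tau_j,a}$ has a pole at $\lambda'_j$. Among the functions of the first two kinds, only $G_{\sigma_i,a}$ has a pole at $\lambda_i$. The rest are distinct powers of $s$, so the family is independent. The same argument applies to

$$G_{b,b_t}=s^{-t},\qquad G_{b,\tau_j}=\frac{s^{-6\mu j}}{s-\lambda'_j},\qquad G_{b,\sigma_i}=\frac{F'_{\kappa_i}(s)}{s-\lambda_i}.$$

Lemma 3(2) now gives $r(A,B)=1$. ∎

**Remark 1.** GSIO is characterized by matchings and the Dulmage–Mendelsohn decomposition [6]. Unless $\mathrm{NP}=\exists\mathbb R$, the existence of an SIO realization has no characterization by polynomial-size, efficiently checkable certificates of any kind. Also, subtracting a multiple of $I$ from $\tilde A$ preserves SIO. The self-damped hardness result therefore persists when $\tilde A$ must be Hurwitz with a negative diagonal.

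### C. Upper and Lower Bounds

We next determine how many sensors tuning can save.

**Theorem 2.** Every structured system with $q$ inputs and $B$ of generic rank $q$ satisfies

$$r\le g\le r+q\le2r.$$

If the inputs are dedicated, then also

$$H(\hat A)\le r\le g\le H(\hat A)+q\le 2r.$$

For every $q$, some self-damped system with $q$ dedicated inputs has $r=q$ and $g=2q$.

**Proof.** Clearly $r\le g$, and counting the rows of $R(s)$ gives $r\ge q$.

Take a realization that is SIO with a set $S$ of $r$ sensors. Its matrix $\tilde B$ has full column rank, so some set $S_0$ of $q$ rows forms an invertible matrix $\tilde B_1$. Partition the states into $S_0$, with index 1, and the rest, with index 2.

Now measure $S\cup S_0$ in any realization for which $\tilde B_1$ is invertible. A kernel vector of $R(s)$ has $x_1=0$ and $u=-\tilde B_1^{-1}\tilde A_{12}x_2$. Thus SIO is equivalent to observability of

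$$\tilde A_{22}-\tilde B_2\tilde B_1^{-1}\tilde A_{12}$$

from the sensors in $S\setminus S_0$. The minors of the observability matrix are rational functions of the weights. A maximal minor is nonzero at the chosen realization, and hence at almost all realizations. (If $n=q$, there is nothing to check.) This proves $g\le r+q\le 2r$.

Suppose the inputs are dedicated. Adding multiples of the input columns of $R(s)$ to its state columns replaces the driven rows of $\tilde A$ by zero. Call the resulting matrix $\tilde A_0$. Rank is preserved, so

$$\begin{bmatrix}\tilde A_0-sI&\tilde B\\0&-sI\\C_S&0\end{bmatrix}$$

has full column rank for all $s$. By the Popov–Belevitch–Hautus test, a realization of $\hat A$ is observable from $S$. Hence $H(\hat A)\le r$. The other inequalities follow from (2) and $q\le r$.

For sharpness, take four states with self-loops and the two paths

$$u\to x_1\to x_2\to x_4,\qquad u\to x_1\to x_3\to x_4,$$

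of weights $\alpha$ and $\beta$. The sink $x_4$ must be measured. With this sensor alone, (1) equals

$$\alpha(s-\tilde A_{33})+\beta(s-\tilde A_{22}).$$

This polynomial generically has a root. It is a nonzero constant when $\beta=-\alpha\ne0$ and $\tilde A_{22}\ne\tilde A_{33}$. Thus $r=1$ and $g=2$, and $q$ disjoint copies give the claim. ∎

**Corollary 1.** Fix $q\ge1$. For self-damped systems with $q$ dedicated inputs and $H(\hat A)=q$, it is $\exists\mathbb R$-hard to distinguish $r=H(\hat A)$ from $r=H(\hat A)+q$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can confine $r$ to an interval of length less than $q$, or approximate it within a factor less than two.

**Proof.** In the system of Theorem 1, every state has a path to $b$ through a delay line or along the $b$-path. A path from the input to $b$, together with the self-loops outside it, covers $\hat A$. Lin's criterion [1] gives $H(\hat A)=1$. By Theorems 1 and 2, $r=1$ if $\Sigma$ is solvable, and $r=2$ otherwise. Now take $q$ disjoint copies. ∎

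### D. Universality for Series-Parallel Networks

Without the self-loop requirement, a sparser construction lets us describe all the suitable weights.

Let $J$ be a finite set of nonnegative integers with maximum $d\ge1$. The *tapped chain* of $J$ is a path $\xi_1\to\dots\to\xi_d$ with a *tap* $\xi_{d-e}\to\xi_1$ for each $e\in J\setminus\{d\}$. All its cycles contain $\xi_1$, so its characteristic polynomial is

$$s^d-\sum_{e\in J\setminus\{d\}}\omega_es^e,\tag{5}$$

where $\omega_e$ is the weight of the cycle closed by tap $e$. For fixed nonzero forward weights, the tap weights correspond bijectively to the monic polynomials of degree $d$ with exponents in $J$.

**Theorem 3.** From $\Sigma$ one can construct in polynomial time a structured system with one dedicated input, a sink $b$, and $n=O((N+M)^2)$ states whose underlying undirected graph is series-parallel. Its set of realizations that are SIO with $S=\{b\}$ is isomorphic to

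$$V(\Sigma)\times(\mathbb R^*)^{n+4}.$$

**Proof.** Take the incidence system of Lemma 4, and put $L=7(\mu+1)$ and $K=(\mu+3)L$. With $\nu$ ranging over the support of $p_i$ or $\ell_j$, define

$$\begin{aligned}
J_\varphi&=\{0,L\}\cup\{7i+\nu-\kappa_i\},\\
J_\psi&=\{0,7,(\mu+2)L\}\cup\{(j+1)L-\nu+\kappa'_j\},\\
Z&=\{7,14,\dots,L\}\cup\{3L,4L,\dots,(\mu+2)L\}\\
&\qquad\cup\{7i+(j+1)L-\kappa_i+\kappa'_j:(i,j)\in\mathcal I\},\\
J_\chi&=(J_\varphi+J_\psi)\setminus(Z\cup\{0\}).
\end{aligned}$$

Let the input drive a state $a$, and join $a$ to $b$ by two branches. The first consists of the tapped chains of $J_\varphi$ and $J_\psi$ in series. The second is the tapped chain of $J_\chi$. Each chain is entered at its first state and left at its last, and is series-parallel between those states. The whole graph is therefore series-parallel, with $n=2K+2$.

Let $\varphi,\psi,\chi$ be the characteristic polynomials of the chains, with subscripts denoting coefficients. There are exactly two paths from the input to $b$. If their weights are $\alpha$ and $\beta$, then (1) equals $\alpha\chi+\beta\varphi\psi$. Both $\chi$ and $\varphi\psi$ are monic of degree $K$, and $\chi_0=0$. Hence SIO is equivalent to

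$$\alpha=-\beta\ne0,\qquad\varphi_0\psi_0\ne0,\qquad\chi=\varphi\psi-\varphi_0\psi_0.\tag{6}$$

There are $2K+3$ forward edges, including the input edge, so the first condition leaves $n$ free nonzero weights. The last condition determines the taps of the third chain. It can be met exactly when the coefficients of $\varphi\psi$ indexed by $Z$ vanish.

Every exponent in $J_\varphi$, $J_\psi$ or $Z$ is a multiple of $7$, its *center*, plus an *offset* in $[-2,2]$. In an equality $e+e'=e''$ between such exponents, both the centers and the offsets must add up. The centers in $J_\varphi$ lie in $[0,L]$, and the centers $0,L$ carry only offset zero. The centers in $J_\psi$ are $0,7,2L,3L,\dots,(\mu+2)L$, and the centers $0,7$ carry only offset zero. The three parts of $Z$ therefore give exactly

$$\varphi_{7v}\psi_0+\varphi_{7v-7}\psi_7=0\qquad(1\le v\le\mu+1),\tag{7}$$

$$\varphi_0\psi_{wL}+\psi_{(w-1)L}=0\qquad(3\le w\le\mu+2),\tag{8}$$

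$$\sum_\nu\varphi_{7i+\nu-\kappa_i}\,\psi_{(j+1)L-\nu+\kappa'_j}=0\qquad((i,j)\in\mathcal I).\tag{9}$$

Put $\lambda=-\psi_7/\psi_0$. Since $\varphi$ and $\psi$ are monic, (7) and (8) are equivalent to

$$\lambda\ne0,\qquad\varphi_{7v}=\lambda^{v-\mu-1},\qquad\psi_{wL}=(-\varphi_0)^{\mu+2-w},$$

for $0\le v\le\mu+1$ and $2\le w\le\mu+2$. All these coefficients are nonzero, so we may set

$$p_{i\nu}=\frac{\varphi_{7i+\nu-\kappa_i}}{\varphi_{7i}},\qquad\ell_{j\nu}=\frac{\psi_{(j+1)L-\nu+\kappa'_j}}{\psi_{(j+1)L}}.\tag{10}$$

Equation (9) says precisely that these vectors solve the incidence system. Conversely, a solution and any $\lambda,\psi_0\in\mathbb R^*$ determine $\varphi$ and $\psi$. All the maps involved are rational over $\mathbb Q$ with nonvanishing denominators. Counting the $n$ forward weights and the two parameters in Lemma 4 gives the stated isomorphism. ∎

Recall that *strong detectability* requires full column rank of $R(s)$ only for $\mathrm{Re}\,s\ge0$ [13].

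**Corollary 2.** For one dedicated input and no self-loop requirement, deciding whether one sensor suffices for some realization is $\exists\mathbb R$-hard in each of the following settings:

1. SIO on series-parallel networks;
2. strong detectability on series-parallel networks;
3. SIO on general networks, with every weight required to be nonzero.

**Proof.** The first claim follows from Theorem 3.

For the second, the rank condition at $s=0$ forces the sensor to be at $b$. Since $1\notin J_\varphi+J_\psi$, the polynomial $\alpha\chi+\beta\varphi\psi$ has no linear term. A nonconstant real polynomial with all roots in the open left half-plane has a nonzero linear term. Thus strong detectability and SIO coincide on these networks with this sensor.

For the third, add an edge $\xi_{d-e+1}\to\xi_2$ beside each tap with $e\ge1$. All taps in the construction have $d-e\ge5$, so every cycle of a chain contains $\xi_2$. Formula (5) still holds, with $\omega_e$ for $e\ge1$ replaced by the sum of two cycle weights. Every real number is a sum of two nonzero numbers. The forward weights and the taps with $e=0$ are already nonzero by (6). The enlarged network therefore has an SIO realization with nonzero weights exactly when $V(\Sigma)\ne\emptyset$. ∎

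**Corollary 3.** There is an infinite family of series-parallel systems with one dedicated input and $r=1$ such that, in every realization that is SIO with one sensor, the largest and smallest nonzero absolute weights have ratio $2^{2^{\Omega(\sqrt n)}}$. There is another such family in which the weights must generate a field of degree $2^{\Omega(\sqrt n)}$, possibly infinite, over $\mathbb Q$.

**Proof.** Apply Theorem 3 to $z_2=2$ and $z_{i+1}=z_i^2$ for $2\le i<N$. Then $n=O(N^2)$, and in the notation of Lemma 4,

$$x_N/x_1=z_N=2^{2^{N-2}}.$$

By (10), each of $x_N$ and $x_1$ is, up to sign, a ratio of consecutive coefficients of $\psi$. By (5), such a ratio is one tap weight divided by the product of a tap weight and a forward weight. Hence $z_N$ is a quotient of two products of three nonzero weights, and the ratio in question is at least $z_N^{1/3}$.

For the second family, use $z_2=2$ and $z_i=z_{i+1}^2$. The field generated by the weights contains $z_N$, which is a root of the irreducible polynomial $t^{2^{N-2}}-2$. ∎

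## V. ILLUSTRATIVE EXAMPLE

Arithmetic obstructions already appear with twelve states. Use the two-branch network of Theorem 3 with

$$J_\varphi=\{0,1,2\},\qquad J_\psi=\{0,1,2,3\},\qquad J_\chi=\{5\}.$$

By (6), one sensor suffices exactly when $\alpha=-\beta\ne0$ and $\varphi\psi=s^5+c$ for some $c\ne0$. With $\theta=(1+\sqrt5)/2$, we have

$$(s^2+\theta s+1)(s^3-\theta s^2+\theta s-1)=s^5-1,$$

so $r=1$. Generic weights violate $\alpha=-\beta$, and Theorem 2 gives $g=2$.

Every real quadratic factor of $s^5+c$ has a pair of nonreal conjugate roots. Consequently,

$$\frac{\varphi_1^2}{\varphi_0}\in\Big\{4\cos^2\frac{2\pi}5,\ 4\cos^2\frac{4\pi}5\Big\}=\Big\{\frac{3\pm\sqrt5}2\Big\}.$$

Thus suitable real weights need one sensor, while every choice of rational weights needs at least two.

## VI. CONCLUSION

Tuning the weights can improve the generic sensor count of [6] by $q$ sensors, or by a factor of two, and no further. Deciding whether one sensor suffices is $\exists\mathbb R$-complete even for self-damped systems with one dedicated input, when weights may be zero. For dedicated inputs, the interval of [6] also contains the tuned optimum, and its length cannot be reduced for that problem in polynomial time unless $\mathrm P=\mathrm{NP}$.

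Any saving occurs on a set of weights of measure zero, so $g$ remains the relevant quantity when the weights are uncertain. We proved hardness separately for self-damped systems and for nonzero weights. The complexity under both restrictions at once remains open.
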